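# Correlated-Output Differential Privacy against All Coalitions Forces Near-Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, David, Gama and Lebeda (AFT 2023) introduced *correlated-output differential privacy*, which limits what the outputs of corrupted clients reveal about the outputs of honest ones. Their analysis protects one honest client, and a group pays the privacy budget once per member. Independently sampled outputs protect all groups at no cost. We show that, on a fixed budget, little else does.

Let $\varepsilon$ be bounded by a constant and let $\delta>0$ be sufficiently small. If a mechanism with finite output sets is $(\varepsilon,\delta)$-correlated-output private against every coalition, then on each input its output distribution is $(O(\varepsilon\log\log\frac1\delta),\delta^{\Omega(1)})$-indistinguishable from a product distribution. The bound does not depend on the number of clients or the size of the output sets. We construct examples showing that the factor $\log\log\frac1\delta$ is necessary.

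We also determine what protection against all coalitions costs a dark pool with $n$ orders of unequal size. For input budget $\varepsilon^{in}\le1$, small $\delta$ and large $n$, the optimal loss is $\Theta(\sqrt{n\log(1/\delta)}/\varepsilon^{in})$ times the maximum order size. This holds for every output budget up to $\frac1{16}\ln\frac1\delta$, and independent sampling attains it.

**Keywords and phrases** Differential Privacy, Correlated Outputs, Approximate Modularity, Dark Pools

## 1 Introduction

In the trusted curator model of Chiang et al. [6], each of $n$ clients submits a private input and receives a private output. An adversary corrupts up to $n-1$ clients and reads their outputs. Input privacy limits what it learns about an honest input, and correlated-output privacy limits what it learns about the honest outputs.

The dark pool of [6] obtains the second guarantee in two ways. Trades are decided by independent coins, which leak nothing about each other. The balance of the liquidity provider depends on the trades and is masked by noise. That noise hides one trade, so the guarantee weakens as the honest group grows. This matters because orders have unit size, which makes every large trader a group.

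How far can this be improved? One would like a single budget that covers every division of the clients into honest and corrupted, while still letting the curator coordinate their outputs. Each division compares only two blocks of outputs, and separating $n$ clients takes $n-1$ divisions. It might therefore seem that a mechanism could build up a great deal of correlation and expose only a little across any one division.

In this work, we show that it cannot (§3). For finite output sets, bounded $\varepsilon$ and small $\delta$, such a mechanism is $(O(\varepsilon\log\log\frac1\delta),\delta^{\Omega(1)})$-indistinguishable from one with independent outputs. The independent mechanism inherits input privacy, up to an additive term of the same order. Thus, for any task, the independent coins of [6] are close to the only option against all coalitions. The double logarithm is exactly the right order (§4). The theorem is asymptotic: its constants are not optimized, and we do not claim that the independent mechanism can be computed efficiently.

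We then turn to volume matching with unequal order sizes (§5). Input privacy alone allows a loss of $O(1/\varepsilon^{in})$. In large markets with small $\delta$, protection against all coalitions raises this to $\Theta(\sqrt{n\log(1/\delta)}/\varepsilon^{in})$.

### 1.1 Related Work

**Private markets.** Input privacy is the joint differential privacy of Kearns et al. [15], applied to allocation by Hsu et al. [13]. Diana et al. [8] give jointly private call auctions and an $\Omega(1/\varepsilon)$ lower bound on lost volume. These works do not restrict output correlation. Arote et al. [2] survey private order matching.

**Approximate modularity.** Kalton and Roberts [14] proved that a set function that is everywhere approximately modular is close to a modular one, with a constant independent of $n$; see also [7, 10]. Applied to log-probabilities, this gives closeness $O(\varepsilon)$ for one-bit outputs and $\delta=0$. Our Lemma 9 allows exceptional sets and arbitrary finite alphabets, and §4 shows that either change rules out a constant factor. We borrow the duality with pairs of distributions of equal marginals from [7]. The use of entropy as a nearly additive function goes back to Ribe [19].

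**Approximate independence.** The product test of Harrow and Montanaro [11] is the closest result that is free of $n$ and the alphabets. In our setting it gives a product distribution within total variation $O(\varepsilon+\sqrt\delta)$. An additive error of order $\varepsilon$ is too large to transfer differential privacy, and we reduce it to $\delta^{\Omega(1)}$. Austin [3] obtains mixtures of near-products in transportation distance. Arnese and Lacker [1] study typical marginals on few coordinates.

**Techniques.** We use Bradley's random-sign bound on variances [5], conditioning on random coordinates as in [18], the crossover operation from population genetics [17], and Hoffmann-Jørgensen's stopping argument [12].

## 2 Preliminaries

**Indistinguishability.** Distributions live on a finite product $\Omega=\Omega_1\times\dots\times\Omega_n$. We write $\mu_S$ for the marginal on $S\subseteq[n]$ and $\bar S$ for the complement. Throughout, $L=\ln(1/\delta)$.

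We write $\alpha\approx_{a,\eta}\beta$ if $\alpha(E)\le e^a\beta(E)+\eta$ and $\beta(E)\le e^a\alpha(E)+\eta$ for all events $E$. This relation is preserved by post-processing, and its parameters add under products. We also use two standard facts.

- **(F1)** If $\alpha\approx_{a,\eta}\beta\approx_{b,\eta'}\beta'$, then $\alpha\approx_{a+b,\,e^{a+b}(\eta+\eta')}\beta'$.
- **(F2)** If $\alpha\approx_{a,\eta}\beta$ with $a>0$, then $\{|\ln(\alpha/\beta)|>2a\}$ has mass at most $2\eta/(1-e^{-a})$ under each distribution.

For (F2), note that $E=\{\alpha>e^{2a}\beta\}$ satisfies $\beta(E)\le\alpha(E)\le e^{-a}\alpha(E)+\eta$.

**The product test.** For finite measures let $d_H^2(\alpha,\beta)=\sum_y(\sqrt{\alpha(y)}-\sqrt{\beta(y)})^2\le\|\alpha-\beta\|_1$. The metric $d_H$ decreases under marginalization. For distributions it bounds total variation, and $d_H^2$ is subadditive under products.

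The *crossover* $\sigma_S$ acts on a pair $(y,y')$ by exchanging $y_i$ and $y'_i$ for $i\in S$. Theorem 1 and Lemma 2 of [11], applied to the unit vector $\sqrt\mu$, give for every $\mu$

$$\min_{\nu\text{ product}}d_H^2(\mu,\nu)\le47\operatorname*{avg}_{S\subseteq[n]}d_H^2\big(\mu\otimes\mu,\ \sigma_S(\mu\otimes\mu)\big).\tag{1}$$

Indeed, their test rejects with probability half the average on the right. They show that this probability is at least $\frac{11}{512}(1-|\langle\sqrt\mu,\phi\rangle|^2)$ for the best product unit vector $\phi$, and we take $\nu=|\phi|^2$.

**Hoeffding projections.** Given a product distribution $\pi$, let $\mathbb E_U$ denote conditional expectation given $y_U$. Let $\Pi_k$ be the projection onto degree $k$ in the Hoeffding (Efron–Stein) decomposition. Bourgain [4] proved that these projections are bounded on $L_r(\pi)$ for $1<r<\infty$. Kwapień's bound [16], also stated in [20, Theorem 3.1], gives an absolute $C$ such that

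$$\|\Pi_kf\|_r\le(C\ell)^k\|f\|_r\qquad\text{for }k\ge1,\ \ell\ge1,\ r=1+1/\ell.\tag{2}$$

A function is *additive* if it has the form $\sum_ig_i(y_i)$.

## 3 Output privacy against all coalitions

### 3.1 The model

A mechanism $\mathbf M$ maps an input vector $\mathbf x$ to a distribution $\mathbf M(\mathbf x)$ on $\Omega$, and client $i$ receives $y_i$. A liquidity provider counts as a client. Two inputs are *$i$-neighbours* if one arises from the other by replacing $x_i$ with a dummy. The first two definitions are from [6].

▶ **Definition 1 (Input-DP).** *$\mathbf M$ is $(\varepsilon,\delta)$-input-DP if $\mathbf M(\mathbf x)_{[n]\setminus\{i\}}\approx_{\varepsilon,\delta}\mathbf M(\mathbf x')_{[n]\setminus\{i\}}$ for all $i$ and all $i$-neighbours $\mathbf x,\mathbf x'$.*

▶ **Definition 2 (Correlated-output-DP).** *An output distribution is $(\varepsilon,\delta)$-correlated-output-DP against the coalition $S$ if*

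$$\Pr[y_S\in E\mid y_{\bar S}\in E']\le e^\varepsilon\Pr[y_S\in E\mid y_{\bar S}\notin E']+\delta$$

*for all $E,E'$ for which both conditional probabilities are defined.*

Our impossibility results need only a weaker property, which ignores very rare honest events. It is a two-sided form of approximate max-information [9].

▶ **Definition 3 (Coalition privacy).** *$\mu$ is $(\varepsilon,\delta)$-coalition-private if $\mu\approx_{\varepsilon,\delta}\mu_S\otimes\mu_{\bar S}$ for every $S\subseteq[n]$. A mechanism is $(\varepsilon,\delta)$-coalition-private if every $\mathbf M(\mathbf x)$ is.*

A public output is treated as one more coordinate. Since Definition 3 is symmetric in $S$ and $\bar S$, that coordinate can always be placed on the corrupted side.

▶ **Lemma 4.**

- **(a)** *If $\mu$ is $(\varepsilon,\delta)$-correlated-output-DP against every coalition, then it is $(\varepsilon,\delta)$-coalition-private.*
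- **(b)** *If $\mu$ is $(\varepsilon,\delta)$-coalition-private, then $\mu\otimes\mu\approx_{4\varepsilon,\,4e^{4\varepsilon}\delta}\sigma_S(\mu\otimes\mu)$ for every $S$.*
- **(c)** *If $\mu\approx_{a,\eta}\nu$ and $\nu=\nu_S\otimes\nu_{\bar S}$, then $\mu\approx_{3a,\,3e^{3a}\eta}\mu_S\otimes\mu_{\bar S}$.*

**Proof.** (a) We may assume that $y_{\bar S}$ is not constant. For a value $h$ in its support, apply Definition 2 to $E'=\{h\}$ and to its complement. The laws of $y_S$ given $y_{\bar S}=h$ and given $y_{\bar S}\ne h$ are then $(\varepsilon,\delta)$-indistinguishable. Since $\mu_S$ is a mixture of the two, the first is also $(\varepsilon,\delta)$-indistinguishable from $\mu_S$. Now average over $h$.

(b) We have $\mu\otimes\mu\approx_{2\varepsilon,2\delta}(\mu_S\otimes\mu_{\bar S})^{\otimes2}$, and the right side is invariant under $\sigma_S$. Apply (F1).

(c) Apply (F1) to $\mu\approx_{a,\eta}\nu\approx_{2a,2\eta}\mu_S\otimes\mu_{\bar S}$. ◀

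### 3.2 Coalition privacy forces near-independence

By Lemma 4(c), distributions close to a product are coalition-private. Our main theorem is the converse.

▶ **Theorem 5.** *For every $\bar\varepsilon\ge1$ there are $C,\delta_0>0$ such that the following holds for all $n$, all finite output sets, $0\le\varepsilon\le\bar\varepsilon$ and $0<\delta\le\delta_0$. If $\mu$ is $(\varepsilon,\delta)$-coalition-private, then there is a product distribution $\nu$ with*

$$\mu\approx_{\,C\varepsilon\ln\ln(1/\delta),\ \delta^{1/500}}\nu .$$

▶ **Corollary 6.** *Let $\mathbf M$ have finite output sets and be $(\varepsilon^{in},\delta)$-input-DP and $(\varepsilon^{out},\delta)$-coalition-private. Assume $\varepsilon^{in},\varepsilon^{out}\le\bar\varepsilon$ and that $\delta>0$ is sufficiently small in terms of $\bar\varepsilon$. Put $a=C\varepsilon^{out}\ln\ln(1/\delta)$. Then there is an $(\varepsilon^{in}+2a,\delta^{1/600})$-input-DP mechanism $\mathbf M'$ with independent outputs such that $\mathbf M'(\mathbf x)\approx_{a,\delta^{1/500}}\mathbf M(\mathbf x)$ for all $\mathbf x$.*

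**Proof.** Apply Theorem 5 to each input, and use (F1) twice for each pair of neighbours. The factors $e^{O(a)}$ are polynomial in $L$. ◀

In particular, for any loss with values in $[0,1]$, the expected loss of $\mathbf M'$ is at most $L^{C\varepsilon^{out}}$ times that of $\mathbf M$, plus $\delta^{1/500}$.

Theorem 5 follows from three lemmas, all proved in Appendix A. In the first two, $\mu$ is $(\varepsilon,\delta)$-coalition-private, $\delta^{1/400}\le\varepsilon\le\bar\varepsilon$, and $\delta$ is sufficiently small. Constants there depend only on $\bar\varepsilon$.

▶ **Lemma 7 (Within blocks).** *For every integer $K\ge1$ there are a partition $W_1,\dots,W_K$ of $[n]$, possibly with empty parts, and a product distribution $\pi$ such that $d_H^2(\bigotimes_k\mu_{W_k},\pi)\le C(1/K+K\delta)$.*

▶ **Lemma 8 (Between blocks).** *If $\mu$ has an even number $K\le3\delta^{-1/5}$ of coordinates, then $\mu\approx_{B,\delta^{1/5}}\bigotimes_i\mu_i$, where $B=9\varepsilon L/\ln L$.*

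Together these give a product distribution at distance $B$. The third lemma reduces $B$ to $O(\varepsilon\ln L)$. It concerns the operator

$$D_S=\mathrm{Id}-\mathbb E_S-\mathbb E_{\bar S}+\mathbb E_\emptyset,$$

which annihilates functions of $y_S$ alone and functions of $y_{\bar S}$ alone.

▶ **Lemma 9 (Robust additivity).** *There are absolute constants $C,\ell_0$ such that the following holds for $\ell\ge\ell_0$ and every finite product distribution $\pi$. Suppose $|u|\le\ell$ and $\mathrm E_\pi(|D_Su|-1)_+\le e^{-10\ell}$ for all $S$. Then some additive $g$ satisfies $\pi(|u-g|>C\ln\ell)\le2\ell e^{-\ell}$.*

## 4 The double logarithm is necessary

▶ **Theorem 10.** *Fix $\varepsilon,c\in(0,1]$. In each of the following classes there are arbitrarily small $\delta>0$ and distributions $\mu$ such that $\mu\approx_{a,\delta^c}\nu$, for a product $\nu$, forces $a\ge\frac{c\varepsilon}{50}\ln\ln(1/\delta)$:*

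- **(a)** *distributions that are $(\varepsilon,0)$-correlated-output-DP against every coalition;*
- **(b)** *$(\varepsilon,\delta)$-coalition-private distributions with one-bit outputs.*

**Proof.** We use the fact that the entropy of a mixture of two distributions exceeds the weighted average of their entropies by an amount in $[0,\ln2]$. Asymptotic notation refers to $k\to\infty$.

**(a)** Take $k$ clients with outputs in $[k]$. Let $H(y)$ be the entropy of the empirical distribution of $y_1,\dots,y_k$, and set $\mu(y)\propto e^{-\varepsilon H(y)/2}$.

For each $S$, the function $\ln\mu$ is a function of $y_S$, plus a function of $y_{\bar S}$, plus a term in $[-\varepsilon/2,0]$. Hence any two conditional laws of $y_S$ given $y_{\bar S}$ agree pointwise within a factor $e^\varepsilon$. Taking mixtures gives Definition 2.

Put $\delta=e^{-k^2}$. Every point has mass at least $k^{-k-1}$, which is much larger than $\delta^c$. So $|\ln(\mu/\nu)|\le a+o(1)$ everywhere.

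Compare the $k$ constant vectors with the $k$ cyclic shifts of $(1,\dots,k)$. Each family uses every symbol once in every position, so the two products of $\nu$-masses are equal. The products of $\mu$-masses differ by a factor $e^{\varepsilon k\ln k/2}$. Therefore

$$a\ge\tfrac\varepsilon4\ln k-o(1)=\tfrac\varepsilon8\ln\ln(1/\delta)-o(1).$$

**(b)** Arrange $k^2$ clients in a square grid. Let $|y|$ count the ones in $y$. Let $\Phi(y)$ be $|y|$ times the entropy of the row of a uniformly chosen one, with $\Phi(0)=0$. With $q=\lceil4k/c\rceil$ and $\theta=\varepsilon/4$, set

$$\mu(y)\propto w(y)=k^{-2|y|}e^{-\theta\Phi(y)/q}.$$

Fix $S$ and let $\mu'\propto w'(y)=w(y_S,0)\,w(0,y_{\bar S})$. Then $w\le w'$ everywhere, and $w\ge2^{-\theta}w'$ when $|y|\le q$. Both weights have total at least $1$, and both give $\{|y|>q\}$ weight at most $\sum_{j>q}1/j!\le1/q!$. So $\mu\approx_{\theta,1/q!}\mu'$ for large $k$. By Lemma 4(c), $\mu$ is $(\varepsilon,\delta)$-coalition-private with $\delta=7/q!$.

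Now compare the indicator vectors of the $k$ rows with those of the $k$ columns. Each has mass at least $k^{-2k-1}$, while $\delta^c\le7k^{-4k}$. The two products of $\nu$-masses are again equal. The value of $\Phi$ is $0$ on rows and $k\ln k$ on columns, so

$$a\ge\frac{\theta k\ln k}{2q}-o(1)\ge\frac{c\varepsilon}{40}\ln k-o(1).$$

Finally, $\ln\ln(1/\delta)=(1+o(1))\ln k$. ◀

## 5 Volume matching with unequal orders

We keep the fixed exchange rate of [6], but let an order have any size in $[0,1]$. A trader's output is its filled volume, which lies between zero and its order size. Let $v$ be the smaller of the total buy and sell volumes submitted, and let $F^b,F^s$ be the total volumes filled. The *loss* is

$$|F^b-v|+|F^s-v|.$$

Up to constant factors, this is the missed volume $v-\min(F^b,F^s)$ plus the mismatch $|F^b-F^s|$. We assume that the mismatch is absorbed by a frozen reserve that nobody observes. This only strengthens the lower bound.

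Input privacy alone allows expected loss $O(1/\varepsilon^{in})$, by the billboard method of [13]. Publish both totals with Laplace noise, truncated at zero, and let $\hat v$ be the smaller one. Then fill a common fraction of each order on a side, namely $\hat v$ divided by that side's noisy total, with $0/0=1$.

▶ **Theorem 11.** *There is an absolute $\delta_1>0$ such that the following holds. Let*

$$0<\varepsilon^{in}\le1,\qquad0<\delta\le\min\{\delta_1,(\varepsilon^{in})^2\},\qquad0\le\varepsilon^{out}\le L/16,\qquad n\ge300L/(\varepsilon^{in})^2.$$

*Among $(\varepsilon^{in},\delta)$-input-DP and $(\varepsilon^{out},\delta)$-coalition-private mechanisms, the optimal worst-case expected loss is $\Theta(\sqrt{nL}/\varepsilon^{in})$. It is attained by independent all-or-nothing fills.*

We argue directly from Lemma 4(b), which avoids the loss in Corollary 6.

**Proof. Lower bound.** Put

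$$N=\lfloor n/2\rfloor,\qquad k=\lfloor L/(4\varepsilon^{in})\rfloor,\qquad\eta=\frac{k}{4\sqrt{2NL}}\le1.$$

For $0\le s\le N$, let $\mathbf x_s$ consist of $N$ buy orders of size $\eta$, $s$ sell orders of size $1$, and dummies.

Run the mechanism twice on $\mathbf x_s$ and apply a uniformly random crossover. Given the two runs, the difference of the two values of $F^b$ is a sum of $N$ terms of size at most $\eta$ with independent random signs. By Hoeffding's inequality, it exceeds $\eta\sqrt{2NL}=k/4$ in absolute value with probability at most $2\delta$. By Lemma 4(b), the same event without the crossover has probability at most $6\delta^{3/4}$. Fixing the second run gives a number $c_s$ with

$$\Pr_{\mathbf x_s}[\,|F^b-c_s|>k/4\,]\le6\delta^{3/4}.$$

Apply input privacy to $k$ sellers in turn. This gives

$$\Pr_{\mathbf x_{s+k}}[\,|F^b-c_s|>k/4\,]\le\delta^{-1/4}(6\delta^{3/4}+k\delta)<1/2,$$

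where we used $k\delta\le L\sqrt\delta$. The intervals around $c_s$ and $c_{s+k}$ must therefore meet, so $|c_{s+k}-c_s|\le k/2$.

Let $j=\lfloor N\eta/k\rfloor=\lfloor\sqrt{N/(32L)}\rfloor\ge2$. From $\mathbf x_0$ to $\mathbf x_{jk}$, the target $v$ rises by $jk$, while the centre moves by at most $jk/2$. So on one of these two inputs, with probability at least $1/2$, the loss is at least

$$\tfrac12(jk/2-k/2)\ge jk/8=\Omega(\sqrt{nL}/\varepsilon^{in}).$$

**Upper bound.** Treat each side separately. Let $z_i$ be its order sizes, and put $A(\lambda)=\sum_i\ln(1+e^{\lambda z_i})$. With $\tau=CL/(\varepsilon^{in})^2$ for a large constant $C$, let $\lambda$ be the unique solution of

$$A'(\lambda)+\tau\lambda=v.$$

Fill order $i$ independently with probability $1/(1+e^{-\lambda z_i})$.

The expected fill is $A'(\lambda)$, so the bias is $\tau|\lambda|$. Since $0\le v\le\sum_iz_i$, for $\lambda\ne0$ we have

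$$\tau|\lambda|\le\sum_i\frac{z_i}{1+e^{|\lambda|z_i}}\le\frac n{|\lambda|}.$$

Thus the bias is at most $\sqrt{n\tau}$. The standard deviation is at most $\sqrt n$, which gives the claimed loss.

For input privacy, let $\lambda,\lambda'$ belong to two $i$-neighbours, put $d=|\lambda-\lambda'|$, and now omit client $i$ from $A$. Both $v$ and the omitted term of $A'$ change by at most $1$. By monotonicity,

$$|A'(\lambda)-A'(\lambda')|+\tau d\le2.$$

The log-likelihood ratio of the other fills on this side is $(\lambda-\lambda')\sum_{t\ne i}y_t-A(\lambda)+A(\lambda')$. By convexity, its mean under $\lambda$ is at most $2d\le4/\tau$. Since $|A'''|\le A''$ and $d\le1$, we have $dA''(\lambda)\le2e$, so its variance is at most $4e/\tau$. Its independent summands have size at most $2/\tau$.

By Bernstein's inequality, it exceeds $\varepsilon^{in}/2$ with probability at most $\delta/2$. Composing the two sides gives input privacy. Coalition privacy holds because the fills are independent. ◀

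## 6 Future work

We have shown that, in the regime of Theorem 5, a fixed output budget for all coalitions confines a curator to nearly independent sampling. Three questions remain. The first is the best exponent of $\delta$ in Theorem 5. The second is whether the double logarithm is needed for one-bit outputs under the conditional Definition 2, which Theorem 10(b) does not cover. The third is whether the independent mechanism of Corollary 6 can be computed efficiently from a succinct description of the original one.

## A Proofs

The constant $C$ may change from line to line. It is absolute in A.4 and depends only on $\bar\varepsilon$ elsewhere. We use repeatedly that $B=o(L)$, so that $e^{CB}=\delta^{-o(1)}$ as $\delta\to0$.

### A.1 The main theorem

**Proof.** (Theorem 5) It suffices to treat $\varepsilon\ge\delta^{1/400}$ and obtain the additive error $\delta^{1/400}$. For smaller $\varepsilon$, the result at $\varepsilon=\delta^{1/400}$ then gives total variation at most $C\delta^{1/400}\ln L\le\delta^{1/500}$.

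**A first product.** Apply Lemma 7 with $K=2\lceil\delta^{-1/5}\rceil$. It puts $\bigotimes_k\mu_{W_k}$ within total variation $C\delta^{1/10}$ of a product $\pi$. Viewing each block as one coordinate preserves coalition privacy, so Lemma 8 and (F1) give

$$\mu\approx_{B,\delta^{1/11}}\pi.\tag{3}$$

**An additive correction.** On the support of $\pi$, let $u_S$ be $\ln(\mu_S/\pi_S)$ clipped to $[-2B,2B]$, and let $u=u_{[n]}$. By (3) and (F2), each $u_S$ is clipped with $\pi$-probability at most $C\delta^{1/11}/\varepsilon$.

By (F2), the set where $|\ln(\mu/(\mu_S\otimes\mu_{\bar S}))|>2\varepsilon$ has $\mu$-mass at most $C\delta/\varepsilon$. By (3), its $\pi$-mass is at most $2\delta^{1/11}$. Hence $f=u-u_S-u_{\bar S}$ satisfies $|f|\le2\varepsilon$ except with $\pi$-probability $C\delta^{1/11}/\varepsilon$, and always $|f|\le6B$.

Since $D_Su=D_Sf$ is a signed sum of four conditional expectations of $f$, Jensen's inequality gives

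$$\mathrm E_\pi(|D_Su|-8\varepsilon)_+\le4\,\mathrm E_\pi(|f|-2\varepsilon)_+\le8\varepsilon\delta^{1/12}.$$

Apply Lemma 9 to $u/(8\varepsilon)$ with $\ell=L/120$. We obtain an additive $g=\sum_ig_i$ and an event $G$ with $\pi(G)\ge1-\gamma$, where $\gamma=\delta^{1/125}$, on which

$$|\ln(\mu/\pi)-g|\le a:=C\varepsilon\ln L,\qquad|g|\le b:=2B+a.$$

**Tails of the correction.** It remains to show that $e^g\pi$, after a truncation, has little mass outside $G$.

For $0<t<n$, fixing the first $t$ coordinates suitably gives a constant $c_t$ with $\pi(|c_t+\sum_{i>t}g_i|>b)\le\gamma$. Put $c_0=c_n=0$ and replace $g_i$ by $g_i+c_{i-1}-c_i$. This preserves $g$, and now every suffix sum has size at most $b$ with probability at least $1-\gamma$.

Start at any index $s$, and suppose $|\sum_{s<i\le t}g_i|$ first exceeds $2b$ at $t$. With conditional probability at least $1-\gamma$, the whole suffix after $s$ then has size greater than $b$. So such an excursion has probability at most $\gamma/(1-\gamma)\le2\gamma$.

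In particular, the box $\Omega'=\{y:|g_i(y_i)|\le4b\text{ for all }i\}$ has $\pi$-mass at least $1-2\gamma$. Inside the box an excursion moves the sum by at most $6b$, so $|g|>6jb$ requires $j$ successive excursions. By independence,

$$\mathrm E_\pi[e^{2g}1_{\Omega'}]\le\sum_{j\ge0}e^{12(j+1)b}(2\gamma)^j\le2e^{12b}.$$

Let $\tilde\nu=e^g1_{\Omega'}\pi$, an unnormalized product measure. On $G\cap\Omega'$ it agrees with $\mu$ within a factor $e^a$. The complement has $\pi$-mass at most $3\gamma$. It therefore has mass at most $\delta^{1/300}$ under $\mu$, by (3), and under $\tilde\nu$, by Cauchy–Schwarz.

As $a\ge\delta^{1/400}$, the total mass of $\tilde\nu$ lies in $[e^{-2a},e^{2a}]$. Its normalization $\nu$ satisfies $\mu\approx_{3a,\delta^{1/400}}\nu$. ◀

### A.2 Independence within blocks

**Proof.** (Lemma 7) Let $\Lambda=\mu\otimes\mu$ and $\bar\Lambda=\operatorname{avg}_S\sigma_S\Lambda$. Put $\Lambda'=\min(\Lambda,e^{4\varepsilon}\bar\Lambda)$. Lemma 4(b) gives $\|\Lambda-\Lambda'\|_1\le C\delta$. Let $\omega=\Lambda'/\bar\Lambda\le e^{4\varepsilon}$.

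The maps $\sigma_{\{i\}}$ are commuting isometric involutions of $L_2(\bar\Lambda)$. So there is an orthogonal decomposition $\omega=\sum_{T\subseteq[n]}\omega_T$, in which $\sigma_{\{i\}}$ negates $\omega_T$ if $i\in T$ and fixes it otherwise.

Exchanging the two samples entirely leaves $\omega$ unchanged. Hence $\omega_T=0$ for odd $|T|$, and in particular for singletons. Also $\omega_\emptyset=\operatorname{avg}_S\sigma_S\omega$ lies in $[0,1]$ and has mean at least $1-C\delta$. Thus $\|\omega_\emptyset-1\|_2^2\le C\delta$.

Let $W$ contain each client independently with probability $1/K$. Averaging $\omega$ over crossovers outside $W$ gives $\omega^W=\sum_{T\subseteq W}\omega_T$. This averaging does not change the joint marginal of the two samples on $W$. Therefore

$$d_H^2(\Lambda'_W,\bar\Lambda_W)\le\|\sqrt{\omega^W}-1\|_2^2\le\|\omega^W-1\|_2^2.$$

The expectation of the right side is at most

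$$C\delta+\sum_{|T|\ge2}K^{-|T|}\|\omega_T\|_2^2\le C(\delta+K^{-2}).$$

By the triangle inequality, the same bound holds for the expectation of $d_H^2(\Lambda_W,\bar\Lambda_W)$. Since $\bar\Lambda_W$ is invariant under crossovers, $d_H(\Lambda_W,\sigma_S\Lambda_W)\le2d_H(\Lambda_W,\bar\Lambda_W)$ for all $S\subseteq W$. By (1), the expected squared distance from $\mu_W$ to the nearest product is at most $C(\delta+K^{-2})$.

Now assign the clients to $K$ blocks independently and uniformly, and use subadditivity of $d_H^2$. ◀

### A.3 Independence between blocks

**Proof.** (Lemma 8) Let $\beta=\bigotimes_i\mu_i$. Our assumptions give $K\sqrt\delta\le\min(1,\varepsilon^3)$.

**Conditioning barely moves the marginals.** For $I\subseteq[K]$ and $h$ in the support of $\mu_I$, let $\alpha$ be the law of $y_{\bar I}$ given $y_I=h$. Call $h$ *typical* if

$$\sum_z\Big[(\alpha(z)-e^\varepsilon\mu_{\bar I}(z))_++(\mu_{\bar I}(z)-e^\varepsilon\alpha(z))_+\Big]\le\sqrt\delta.$$

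By coalition privacy, the left side has mean at most $2\delta$. So $h\sim\mu_I$ is atypical with probability at most $2\sqrt\delta$.

Fix a typical $h$. For $i\notin I$ put $r_i=\alpha_i/\mu_i$, and call a symbol *bad* if $|\ln r_i|>2\varepsilon$ there. By (F2), bad symbols have mass at most $C\sqrt\delta/\varepsilon$ under both $\alpha_i$ and $\mu_i$. Let $X_i$ equal $r_i-1$ on good symbols and $0$ on bad ones. Put

$$X=\sum_{i\notin I}X_i,\qquad V=\sum_{i\notin I}\mathrm E_\mu X_i^2,$$

and note that $|X|\le CK\varepsilon$.

A uniformly random crossover gives independent signs to the terms of $X(y)-X(y')$. Applying Lemma 4(b) to the square of this difference yields

$$\operatorname{Var}_\mu X\le e^{4\varepsilon}V+C\delta K^2\varepsilon^2.$$

By typicality, $|\alpha-\mu_{\bar I}|$ is at most $(e^\varepsilon-1)\mu_{\bar I}$ plus a measure of mass $\sqrt\delta$. Integrating $X-\mathrm E_\mu X$ gives

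$$V=\mathrm E_\alpha X-\mathrm E_\mu X\le C\varepsilon\sqrt{\operatorname{Var}_\mu X}+CK\varepsilon\sqrt\delta\le C\varepsilon\sqrt V+C\varepsilon^2.$$

Hence $V\le C\varepsilon^2$.

**Revealing half the coordinates.** Draw $y$ from either $\mu$ or $\beta$, and reveal $K/2$ coordinates in a uniformly random order. With $I_t$ the first $t$ of them, let $Z_t=\ln(\mu_{I_t}/\beta_{I_t})(y)$. Revealing coordinate $i$ increases $Z$ by $\ln r_i(y_i)$.

Put $x=4\varepsilon L/\ln L$. After each step, stop if a bad symbol was revealed, or else if $|Z_t|>x$, or else if the revealed values are atypical.

The first kind of stop has probability at most $CK\sqrt\delta/\varepsilon$. The third has probability at most $K\sqrt\delta$ under $\mu$. Under $\beta$ it has probability at most $e^xK\sqrt\delta$, because $|Z_t|\le x$ at that time.

For the second kind, let $\xi_t$ be the $t$-th increment, set to $0$ on a bad symbol or after stopping. Then $|\xi_t|\le2\varepsilon$. The next index is uniform among at least $K/2$ choices, so given the past,

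$$\mathrm E\,\xi_t^2\le CV/K\le C\varepsilon^2/K.$$

The conditional mean of $e^{\xi_t}-1$ under $\beta$, and that of $e^{-\xi_t}-1$ under $\mu$, is a difference of masses of bad symbols. Hence

$$|\mathrm E\,\xi_t|\le C\,\mathrm E\,\xi_t^2+C\sqrt\delta/\varepsilon\le C\varepsilon^2/K.$$

For $\theta\ge1$ it follows that $\mathrm E\,e^{\pm\theta\xi_t/\varepsilon}\le1+Ce^{3\theta}/K$, again given the past. Take $\theta=\frac14\ln L$. The second kind of stop then has probability at most $2\exp(CL^{3/4}-L)\le\sqrt\delta$.

So under either distribution, $|Z_{K/2}|\le x$ except with probability $\delta^{1/4}$. The complement of a random half is also a random half. Hence some half $S$ satisfies both

$$\mu_S\approx_{x,4\delta^{1/4}}\beta_S\qquad\text{and}\qquad\mu_{\bar S}\approx_{x,4\delta^{1/4}}\beta_{\bar S}.$$

Combine these with $\mu\approx_{\varepsilon,\delta}\mu_S\otimes\mu_{\bar S}$, using (F1) and $2x+\varepsilon\le B$. ◀

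### A.4 Robust additivity

**Proof.** (Lemma 9) Restrict to the support of $\pi$ and subtract the mean of $u$. Then $\mathrm E_\pi u=0$, $|u|\le2\ell$, and $\max u-\min u\le2\ell$.

By duality (Step 4), it will suffice to compare the means of $u$ under two distributions $P,Q\le e^\ell\pi$ with equal one-coordinate marginals. We bring $P$ and $Q$ together by $O(\ln\ell)$ rounds of crossover (Step 3). The intermediate distributions may put substantial mass where $D_Su$ is large, so we first repair $u$ there (Steps 1 and 2).

**Step 1: patchworks.** Let $P\le e^\ell\pi$. A *patchwork* of $P$ is a distribution

$$R=\pi_{A_0}\otimes P_{A_1}\otimes\dots\otimes P_{A_k}$$

for a partition $A_0,\dots,A_k$ of $[n]$. Both $P$ and $\pi$ are patchworks. If $R$ and $R'$ are patchworks, so is $R_S\otimes R'_{\bar S}$.

Let $1\le m\le e^\ell$. Draw $y\sim R$ and, independently, a set $U$ containing each coordinate independently with probability $1/m$. We claim that

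$$\Pr[\,R_U(y_U)>e^{6\ell}\pi_U(y_U)\,]\le m^{-4}.\tag{4}$$

This is trivial for $m=1$. Otherwise put $\lambda=(\ln m)/\ell\le1$. For $0\le t\le e^\ell$,

$$t^{1+\lambda}\le1+(1+\lambda)(t-1)+2\lambda m\,(t\ln t-t+1).$$

Indeed, the two sides agree to first order at $t=1$, and their second derivatives satisfy $\lambda(1+\lambda)t^{\lambda-1}\le2\lambda m/t$. With $\kappa(A)=\mathrm{KL}(P_A\|\pi_A)$, we obtain

$$\mathrm E_P(P_A/\pi_A)^\lambda\le1+2\lambda m\,\kappa(A).$$

Since $\pi$ is a product, $\kappa$ is nonnegative and supermodular, with $\kappa(\emptyset)=0$. Hence $\mathrm E\,\kappa(A\cap U)\le\kappa(A)/m$ and $\sum_j\kappa(A_j)\le\kappa([n])\le\ell$. The sets $A_j\cap U$ are independent, so

$$\mathrm E\,(R_U/\pi_U)^\lambda\le\prod_{j\ge1}\big(1+2\lambda\kappa(A_j)\big)\le e^{2\lambda\ell}=m^2.$$

Markov's inequality gives (4).

**Step 2: repairing $u$.** We construct a function $\bar u$ with $|\bar u|\le5\ell^2$ such that, for all $P\le e^\ell\pi$, all patchworks $R,R'$ of $P$ and all $S$,

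$$|\mathrm E_P(u-\bar u)|\le1,\tag{5}$$

$$\big|\mathrm E_R\bar u+\mathrm E_{R'}\bar u-\mathrm E_{R_S\otimes R'_{\bar S}}\bar u-\mathrm E_{R'_S\otimes R_{\bar S}}\bar u\big|\le C.\tag{6}$$

Let $m^*$ be the power of two in $[\ell,2\ell)$, and let $m$ range over $1,2,4,\dots,m^*$. Draw independent uniform sets $V_m\subseteq[n]$. Let $\mathcal U_1=\{[n]\}$, and obtain $\mathcal U_{2m}$ by splitting every cell of $\mathcal U_m$ along $V_m$. Thus $\mathcal U_m$ has $m$ possibly empty cells, each distributed as $U$ in (4).

Put $F_m=\sum_{U\in\mathcal U_m}\mathbb E_Uu$. Then $F_1=u$ and

$$F_m-F_{2m}=\sum_{U\in\mathcal U_m}\mathbb E_UD_{V_m}u,\qquad D_SF_m=\sum_{U\in\mathcal U_m}\mathbb E_UD_Su.$$

With $[\,\cdot\,]_t$ denoting clipping to $[-t,t]$, define

$$\hat u=F_{m^*}+\sum_{m<m^*}[F_m-F_{2m}]_{2m}.$$

Then $|\hat u|\le5\ell^2$. Let $\bar u$ be the average of $\hat u$ over the sets $V_m$.

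Fix $S$. Call $y$ *$m$-bad* if $|\mathbb E_UD_{V_m}u(y)|>2$ or $|\mathbb E_UD_Su(y)|>2$ for some $U\in\mathcal U_m$. Given the random sets, the event for one cell $U$ depends only on $y_U$. By the hypothesis and the inequalities of Jensen and Markov, it has $\pi$-mass at most $2e^{-10\ell}$.

We have $\hat u(y)=u(y)$ unless $y$ is bad for some $m$. Under $P$ this has probability at most $8\ell e^{-9\ell}$, which proves (5).

If $y$ is drawn from a patchwork, independently of the random sets, then (4) gives

$$\Pr[y\text{ is }m\text{-bad}]\le m\,(m^{-4}+2e^{-4\ell})\le2m^{-3}.$$

If $y$ is not $m'$-bad for any $m'\ge m$, then $|\hat u(y)-F_m(y)|\le2m$ and $|D_SF_m(y)|\le2m$.

Now draw $(y,y')\sim R\otimes R'$ and let $(z,z')=\sigma_S(y,y')$. Each of these four vectors is distributed as a patchwork. Write

$$\Delta f=f(y)+f(y')-f(z)-f(z').$$

Since $\Delta$ annihilates functions of $y_S$ alone and of $y_{\bar S}$ alone, $\Delta F_m=\Delta D_SF_m$. A union bound over the four vectors and all $m'\ge m$ therefore gives

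$$\Pr[\,|\Delta\hat u|>16m\,]\le10m^{-3}\qquad(m\le m^*).$$

As $|\Delta\hat u|\le20\ell^2$ always and $m^*\ge\ell$, we get $\mathrm E|\Delta\hat u|\le C$. This proves (6).

**Step 3: mixing.** Let $P,Q\le e^\ell\pi$ have the same one-coordinate marginals. We show that

$$|\mathrm E_Pu-\mathrm E_Qu|\le C\ln\ell.\tag{7}$$

Define $P^{(j)}$ as follows. Draw one sample from $\pi$ and $2^j$ samples from $P$, all independent. Independently for each coordinate, copy it from the $\pi$-sample with probability $1/2$, and otherwise from a uniformly chosen $P$-sample. Given these choices of source, the result is a patchwork.

Averaging (6) over uniform $S$, with $R=P$ and $R'=\pi$, gives

$$|\mathrm E_P\bar u+\mathrm E_\pi\bar u-2\mathrm E_{P^{(0)}}\bar u|\le C.$$

Next take $R=R'$ to be the random patchwork defining $P^{(j)}$. For uniform $S$, the distribution $R_S\otimes R_{\bar S}$ is the random patchwork defining $P^{(j+1)}$. So (6) gives

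$$|\mathrm E_{P^{(j)}}\bar u-\mathrm E_{P^{(j+1)}}\bar u|\le C.$$

The same bounds hold for $Q$. Together with (5),

$$|\mathrm E_Pu-\mathrm E_Qu|\le C(J+1)+10\ell^2\,\|P^{(J)}-Q^{(J)}\|_1.$$

Choose $N=2^J\in[\ell^4,2\ell^4)$, and replace the $N$ samples of $P$ by samples of $Q$ one at a time. In one replacement, condition on the set $W$ of coordinates copied from either the replaced sample or the $\pi$-sample. The coordinates outside $W$ are independent of those inside, and their law does not change.

Let $p=P/\pi$, $q=Q/\pi$ and $\rho=1/(N+1)$. The operator $T_\rho=\sum_k\rho^k\Pi_k$ describes keeping each coordinate with probability $\rho$ and resampling it from $\pi$ otherwise. So the law inside $W$ changes from a marginal of $(T_\rho p)\pi$ to the same marginal of $(T_\rho q)\pi$.

Equal marginals mean that $\Pi_0(p-q)=\Pi_1(p-q)=0$. For $r=1+1/\ell$ we have $\mathrm E_\pi p^r,\mathrm E_\pi q^r\le e$. By (2),

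$$\|P^{(J)}-Q^{(J)}\|_1\le N\,\|T_\rho(p-q)\|_r\le2eN\sum_{k\ge2}(C\rho\ell)^k\le\frac{C\ell^2}{N}.$$

This proves (7).

**Step 4: duality.** Let $a$ be half the bound in (7). Since $(|t|-a)_+=\max_{|h|\le1}(th-a|h|)$, linear programming duality gives

$$\min_{g\text{ additive}}\mathrm E_\pi(|u-g|-a)_+=\max_h\ \mathrm E_\pi[\,uh-a|h|\,],$$

where $h$ ranges over functions with $|h|\le1$ that are orthogonal to all additive functions.

For such an $h$, let $w=\mathrm E_\pi h_+=\mathrm E_\pi h_-$. If $w\le e^{-\ell}$, the objective is at most $2\ell e^{-\ell}$. Otherwise $P=h_+\pi/w$ and $Q=h_-\pi/w$ are bounded by $e^\ell\pi$ and have equal one-coordinate marginals. By (7), the objective is then

$$w\,(\mathrm E_Pu-\mathrm E_Qu-2a)\le0.$$

So the minimum is at most $2\ell e^{-\ell}$. By Markov's inequality, a minimizer $g$ satisfies $\pi(|u-g|>a+1)\le2\ell e^{-\ell}$. ◀
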